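\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dy}{\dot{\mathbf y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Worst-Case Precision Budgets for Deterministic Matrix-Free Massive MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-precision matrix-vector products reduce the cost of iterative massive MIMO detection. We determine how far this reduction can go. Let the $N\times N$ Gram matrix have spectrum in a known interval $[1/\kappa,1]$, $\kappa\ge2$, and let it be accessed only through $K$ products with worst-case normwise errors $\epsilon_1\le\dots\le\epsilon_K$, used in any adaptive order. For every such budget and $N\ge2K+4$, we find, up to absolute constants, the number of correct bits that a deterministic detector can guarantee. First, we construct a graded-precision (GP) detector in which most products may have errors far above $1/\kappa$. Then, we prove a matching lower bound, in which the errors add up with weights $k^{-3}$. If a product costs its number of accurate bits, the cheapest budget for $L$ correct bits has cost of order $L(\sqrt\kappa+\log L)$, whereas a single format costs at least order $L\sqrt\kappa(L+\log\kappa)$. Finally, in the standard floating-point model, the vector operations of GP detection can use the same short formats as its products.
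\end{abstract}

\begin{IEEEkeywords}
Finite-precision arithmetic, inexact matrix-vector products, lower bounds, massive MIMO detection
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} detection in a massive multiple-input-multiple-output (MIMO) uplink amounts to solving a Hermitian positive definite system. Iterative detectors spend most of their work on products with the Gram matrix, so the word length of these products largely sets their cost.

The authors in \cite{fang} exploited this in finite-precision conjugate gradient (FP-CG) detection. They computed all products in one reduced format, charged each in proportion to its word length, and chose the format by a heuristic involving the condition number $\kappa$. Rigorous single-format analyses of Lanczos and CG were given in \cite{musco,bake}. For linear systems, they assume errors below $1/\kappa$. Even with exact products, order $L\sqrt\kappa$ of them are needed for $L$ correct bits in high dimension \cite{nem,dem}.

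The precision can also vary during a run. Inexact Krylov methods relax it as the residual falls \cite{ss}. Specifically, the authors in \cite{gratton} derived tolerances for variable-precision CG, which for normwise errors stay below $1/\kappa$ at every step. Cascaded iterative refinement makes very long formats rare \cite{kiel}, and occasional accurate residuals are used in practical mixed-precision solvers \cite{clark}. Moreover, accuracy schedules for given first-order methods were optimized in \cite{vg}, and gradients priced by their absolute accuracy were studied in \cite{pj}.

The closest results come from gradient sliding. Suppose that cheap products use one \emph{fixed Hermitian} matrix at distance $\epsilon\ge1/\kappa$ from the true one. Then order $L\sqrt{\epsilon\kappa}$ exact products are necessary \cite{as} and sufficient \cite{kov}. For $d$ fixed convex components with smoothness constants $\beta_i$ and $n_i$ exact gradient calls, the authors in \cite[Thm.~3]{kb} obtained an error bound proportional to $\sum_i4^i\beta_i/n_i^2$.

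However, these results do not identify the best use of precision, for three reasons. First, rounding errors change from call to call and do not come from a fixed matrix. Second, a constant factor lost per level is unbounded when the number of formats grows with $\kappa$. Third, a lower bound for one precision level does not show how different levels interact.

In this paper, we resolve the three issues for deterministic detectors that see the matrix only through products. To our knowledge, the following results are new.
\begin{itemize}
\item \textbf{A detector with no loss per level.} We construct graded-precision (GP) detection for arbitrary normwise product errors and known spectral bounds. If $\log L=O(\sqrt\kappa)$, it obtains $L$ bits from $O(L\sqrt\kappa)$ products that have $O(1)$ accurate bits on average. In the standard floating-point model, it needs no separate full working precision.
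\item \textbf{A matching lower bound for every budget.} For $K$ products and dimension at least $2K+4$, no deterministic matrix-free detector beats GP detection by more than absolute constants, even if it orders its precisions adaptively. The bound can exceed the best single-level bound by a factor of order $\sqrt{\log\kappa}$.
\end{itemize}

\textit{Organization:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:up} gives GP detection, and Section~\ref{sec:low} gives the lower bound and the optimal cost. Section~\ref{sec:con} concludes and states the limitations.

\textit{Notation:} We write $\langle\bv v,\bv w\rangle=\Re\{\bv v^{\mathsf H}\bv w\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\bv v\|_\A^2=\langle\bv v,\A\bv v\rangle$. A dot denotes a time derivative. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

\section{System Model}\label{sec:model}
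Given a channel $\bv H$ with $N$ columns and a received vector $\bv y_{\rm r}$, the linear minimum mean squared error estimate is $\bv x=\A^{-1}\bv b$, where $\A=\bv H^{\mathsf H}\bv H+\sigma_n^2\bv I$ and $\bv b=\bv H^{\mathsf H}\bv y_{\rm r}$. After scaling, we assume
\begin{equation}\label{eq:class}
\mu\bv I\preceq\A\preceq\bv I,\qquad \mu=1/\kappa,
\end{equation}
with $\kappa\ge2$ known. For any $\sigma_n^2<\mu$, every such pair $(\A,\bv b)$ arises from some channel and received vector.

\begin{definition}[\textit{Inexact Product}]
An $\epsilon$-product with $\bv v$ returns an arbitrary vector $[\A\bv v]$ with $\|[\A\bv v]-\A\bv v\|\le\epsilon\|\bv v\|$. Its cost is $\log_2(2/\epsilon)$.
\end{definition}

Unit roundoff $u$ gives $\epsilon=O(N^{3/2}u)$ when $Nu\le1/4$ \cite[Thm.~1]{fang}. The cost is the analogue of the word-length cost in \cite{fang}.

\begin{definition}[\textit{Budget and Correct Bits}]
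A budget is a list $0\le\epsilon_1\le\dots\le\epsilon_K<1$. A \emph{matrix-free detector} knows $\bv b$, $\kappa$ and the budget, and may spend each entry on one product. It picks the order, the vectors and its output $\hat{\bv x}$ by arbitrary deterministic adaptive rules. The guaranteed number of correct bits is
\[
\Lambda=-\log_2\ \inf_{\rm detector}\ \sup\ \frac{\|\bv x-\hat{\bv x}\|_\A}{\|\bv x\|_\A},
\]
with the supremum over \eqref{eq:class}, $\bv b\ne\bv 0$ and all admissible errors.
\end{definition}

\begin{example}\label{ex}
Let all entries equal $\epsilon\le1/2$. The matrices $\mathrm{diag}(1,\mu)$ and $\mathrm{diag}(1,\mu+\epsilon)$ can then give identical answers. For $\bv b=(0,1)^{\mathsf T}$, their solutions differ by the factor $1+\kappa\epsilon$. So $L\ge1$ correct bits require $\kappa\epsilon\le2^{2-L}$, the classical restriction. In particular, the heuristic $\epsilon\lesssim\kappa^{-1/2}$ of \cite{fang} cannot be made a worst-case guarantee. With order $L\sqrt\kappa$ products, one format costs at least order $L\sqrt\kappa(L+\log\kappa)$.
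\end{example}

The example only shows that \emph{some} product must be accurate. \textit{How many products of each accuracy are needed?} To state the answer, put $\epsilon_k=1$ for $k>K$, let $n(s)=\#\{k\le K:\epsilon_k<s\}$, and define
\begin{align}
\cE&=\int_0^1\frac{ds}{(1+n(s))^2}
=\sum_{k\ge1}\epsilon_k\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big),\label{eq:E}\\
L_1&=\frac1{\sqrt{\kappa\cE}},\qquad
L_2=\min_{1\le k\le K+1}k\log_2\Big(2+\frac1{\kappa\epsilon_k}\Big),\notag\\
L_*&=\min\{L_1,L_2\},\notag
\end{align}
where $1/0=\infty$. The two forms in \eqref{eq:E} agree because $k>n(s)$ exactly when $\epsilon_k\ge s$. Note that $\cE\asymp\sum_{k\ge1}\epsilon_k/k^3$. We will prove that $1+\Lambda\asymp1+L_*$ whenever $N\ge2K+4$.

\section{Graded-Precision Detection}\label{sec:up}
In this section, we first describe the detector. Then, we analyze it with exact and with rounded vector operations.

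\subsection{Proposed GP Detection}
The basic routine imitates a particle that starts at rest and feels the force $\bv f+t\bv g-\A\bv y$ at position $\bv y$ and time $t$. It covers a time interval in two halves. The second half is computed in a frame moving with the velocity reached in the first. Thus, cheap products act only on deviations from uniform motion. Their errors are absorbed by a little friction, which is paid for by a little extra mass. The nesting of time scales is borrowed from multiple time-stepping \cite{respa} and sliding \cite{kb}.

Given $J\ge0$ and accuracies $\eta_0,\dots,\eta_{J-1}$, define masses and friction coefficients by
\[
M_j=\frac14+5\sum_{i<j}4^i\eta_i,\qquad
\gamma_j=2\sum_{j\le i<J}2^i\eta_i .
\]
The routine is \textit{Algorithm}~\ref{alg}. One \emph{pass} computes $(\bv a,\bv z)=\Step_J(\bv b,\bv 0)$ and returns $S_0(\bv b)=2^{-J}\bv z$. It uses $3\cdot2^{J-1-j}$ products of accuracy $\eta_j$ and no inner products.

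\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\Step_{j+1}(\bv f,\bv g)$, with $h=2^j$ and $\eta_j$-products}\label{alg}
\textbf{Base case:} $\Step_0(\bv f,\bv g)=(\bv a,\bv a/2)$, where $\bv a=(\bv f+\bv g/2)/(\gamma_0+1/2)$\;
$(\bv a_1,\bv z_1)=\Step_j(\bv f,\bv g)$\;
$\bv v=(h\bv f+\frac{h^2}2\bv g-[\A\bv z_1]-\gamma_j\bv a_1)/(M_j+h^2\eta_j)$\;
$\bv f'=\bv f+h\bv g-[\A\bv a_1]-\gamma_j\bv v$, \ $\bv g'=\bv g-[\A\bv v]$\;
$(\bv a_2,\bv z_2)=\Step_j(\bv f',\bv g')$\;
\Return $(\bv a_1+h\bv v+\bv a_2,\ \bv z_1+h\bv a_1+\frac{h^2}2\bv v+\bv z_2)$\;
\end{algorithm}

GP detection combines passes by the refinement cascade of \cite{kiel}:
\begin{equation}\label{eq:casc}
S_{p+1}(\bv b)=\bv x'+S_p(\bv b-[\A\bv x']),\qquad\bv x'=S_p(\bv b).
\end{equation}

\subsection{Performance Analysis of GP Detection}
We begin with a single pass.

\begin{lemma}[\textit{Accuracy of One Pass}]\label{lem:pass}
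Under \eqref{eq:class}, with exact vector operations and any admissible product errors,
\[
\|\bv b-\A S_0(\bv b)\|^2\le4^{-J}M_J\|\bv x\|_\A^2 .
\]
Hence, $\|\bv x-S_0(\bv b)\|_\A^2\le\kappa4^{-J}M_J\|\bv x\|_\A^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pass}.
\end{IEEEproof}

The levels enter $M_J$ through a sum, with no factor compounded from one level to the next. Distributing a budget over the levels gives the following guarantee.

\begin{theorem}[\textit{Attainable Accuracy of a Budget}]\label{thm:up}
For every budget, $\kappa\ge2$ and $N$,
\[
\Lambda\ge L_*/64-1/2 .
\]
For $L_*\ge32$, GP detection attains this bound with exact vector operations and an order of precisions fixed in advance.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

Like FP-CG detection, \textit{Theorem}~\ref{thm:up} relies on accurate vector updates. The next theorem removes this reliance. It uses the standard model of binary floating-point arithmetic \cite[Sec.~2.2]{higham}, without overflow or underflow and with any significand length available. Rounded copies of $\A$ and of the scalar coefficients are prepared beforehand.

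\begin{theorem}[\textit{GP Detection without Full Precision}]\label{thm:fp}
In this model, let $\A$ satisfy \eqref{eq:class} and have at most $q\le N$ nonzero entries per row. For every $L\ge1$, GP detection attains $\|\bv x-\hat{\bv x}\|_\A\le2^{-L}\|\bv x\|_\A$ with $O(L\sqrt\kappa)$ products and vector operations, all rounded, whose significand lengths sum to
\[
O\big(L\sqrt\kappa\log(2q)+L\log L\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fp}.
\end{IEEEproof}

\begin{remark}[\textit{Average Word Length}]
If $\log L=O(\sqrt\kappa)$, the average significand in \textit{Theorem}~\ref{thm:fp} has $O(\log(2q))$ bits, regardless of $\kappa$. Within a pass, each level has three more bits than the level below it and runs half as often.
\end{remark}

\section{Lower Bound for Finite-Precision Detection}\label{sec:low}
In this section, we first build a hard Gram matrix from the order in which a detector spends its budget. Then, we derive the lower bound and the optimal cost.

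\subsection{Construction of the Hard Gram Matrix}\label{sec:hard}
As in \cite{nem}, each product reveals one new direction. As in \cite{ws}, the couplings are chosen in response to the queries. The new ingredient is a weighting that lets all precision levels strengthen the same chain.

Suppose the detector makes $T-1$ products, with accuracies $\theta_1,\dots,\theta_{T-1}$ in order of use. Put $\theta_0=\theta_T=0$ and $\omega(s)=(1+n(s))^{-3}$. Give the nodes $0,\dots,T$ the positive weights
\[
m_t=\int_{\theta_t}^1\omega(s)\,ds\quad(t<T),\qquad m_T=\cE .
\]
At most $1+n(s)$ nodes $t<T$ have $\theta_t<s$, so
\begin{equation}\label{eq:mass}
\textstyle\sum_{t<T}m_t\le\cE .
\end{equation}

For $0<s<1$, call $t$ an \emph{$s$-cut} if $\theta_t<s$. An \emph{$s$-cell} is the set of nodes between two consecutive $s$-cuts, both included. Let $\mathcal C_s$ be the set of $s$-cells. For a cell $I$, let $\boldsymbol\Pi_I$ be the orthogonal projector onto the vectors that are supported on $I$ and orthogonal to $(\sqrt{m_t})_t$. Define
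\[
\bv B_s=\sum_{I\in\mathcal C_s}\boldsymbol\Pi_I,\qquad
\bv B=\frac14\int_0^1\bv B_s\,ds .
\]
A node lies in at most two $s$-cells. Hence, $\bv 0\preceq\bv B_s\preceq2\bv I$ and $\bv 0\preceq\bv B\preceq\bv I/2$. The hard matrix acts as $\mu\bv I+\bv B$ on a subspace that is revealed gradually.

For real $g_0,\dots,g_T$, let $\bar g_I$ be the $m$-weighted mean on $I$, and set
\[
\Var_I(g)=\sum_{t\in I}m_t(g_t-\bar g_I)^2,\quad
\mathcal Q(g)=\int_0^1\!\sum_{I\in\mathcal C_s}\Var_I(g)\,ds .
\]
The next lemma shows that the two ends of the chain are tightly coupled, whatever order the detector chose.

\begin{lemma}[\textit{Coupling of the End Nodes}]\label{lem:poin}
For every order of use and every monotone sequence $g$,
\[
(g_0-g_T)^2\le2048\,\mathcal Q(g)/\cE^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:poin}.
\end{IEEEproof}

\subsection{Performance Limit and Optimal Cost}
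\begin{theorem}[\textit{Limit of a Budget}]\label{thm:low}
For every budget, $\kappa\ge2$ and $N\ge2K+4$,
\[
\Lambda\le185L_*+1/2 .
\]
The hard matrices have norm $1$ and condition number exactly $\kappa$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\textit{Theorems}~\ref{thm:up} and~\ref{thm:low} reduce the choice of precisions to an explicit allocation problem. For the word-length cost, its solution is as follows.

\begin{corollary}[\textit{Optimal Cost}]
For $\kappa\ge2$ and $L\ge1$, let $C$ be the infimum of $\sum_{k\le K}\log_2(2/\epsilon_k)$ over budgets with $\Lambda\ge L$ in every dimension. Then
\[
1+C\asymp L(\sqrt\kappa+\log L).
\]
\end{corollary}
\begin{IEEEproof}
By \textit{Theorem}~\ref{thm:low}, such a budget has $L_*\ge L/370$. Since $\cE\ge(K+1)^{-2}$, it has $K+1\ge\sqrt\kappa L_*$, and each product costs at least $1$. Moreover, $2+\mu/\epsilon_k\le(2/\epsilon_k)^2$ gives $\log_2(2/\epsilon_k)\ge L_*/(2k)$ for $k\le K+1$. So one plus the cost is at least both $\sqrt\kappa L_*$ and $\frac12L_*\ln L_*$.

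Conversely, take $\ell=200L$, $K=\lceil\ell\sqrt\kappa\rceil$ and
\[
\epsilon_k=\Big(\frac k{K+1}\Big)^32^{-\ell/k}.
\]
Then $\cE\le3(K+1)^{-2}$, so $L_1\ge\ell/\sqrt3$. For $k\le\ell$, we have $\kappa\epsilon_k\le2^{-\ell/k}$, so $L_2\ge\ell$. \textit{Theorem}~\ref{thm:up} gives $\Lambda\ge L$, and the cost is $O(K+\ell\log K)$.
\end{IEEEproof}

\begin{remark}[\textit{Two Formats}]\label{rem:two}
Let $K_0$ of the $K$ products be exact, and let the others have accuracy $\epsilon\ge1/\kappa$. Then $\cE=\epsilon(K_0+1)^{-2}+(1-\epsilon)(K+1)^{-2}$ and $L_2\ge K_0+1\ge L_1$. Hence,
\[
L_*\asymp\min\Big\{\frac{K_0+1}{\sqrt{\epsilon\kappa}},\ \frac{K+1}{\sqrt\kappa}\Big\}.
\]
The square-root law known for a fixed surrogate matrix \cite{as,kov} therefore survives arbitrary call-dependent errors.
\end{remark}

\begin{remark}[\textit{Interaction between Levels}]
\textit{Remark}~\ref{rem:two} suggests that $n(s)=O(\sqrt{\kappa s})$ at all levels might suffice for one correct bit. It does not. If $n(s)\le G\sqrt{\kappa s}$ for all $s\ge1/\kappa$, with $G\ge1$, then $\kappa\cE\ge\ln\kappa/(4G^2)$. \textit{Theorem}~\ref{thm:low} then forces $G\gtrsim\sqrt{\ln\kappa}$.
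\end{remark}

\section{Conclusions}\label{sec:con}
We have determined, up to absolute constants, what a precision budget can guarantee for deterministic matrix-free detection when $N\ge2K+4$. Grading the precision removes the factor $\log\kappa$ from the word-length cost, and no further gain in order is possible in this model.

The lower bound concerns worst-case matrices and errors. It does not cover randomized detectors, particular rounding rules, or preconditioners that read matrix entries, such as the block-Jacobi one in \cite{fang}. Our constants are not optimized and we report no simulations, so we claim no speedup for the $N=32$ systems tested in \cite{fang}.

\appendices
\section{Proof of \textit{Lemma} \ref{lem:pass}}\label{app:pass}
We prove the following by induction on $j$. If $\Step_j(\bv f,\bv g)$ returns $(\bv a,\bv z)$, there is a Lipschitz path $\bv y$ on $[0,2^j]$ with $\bv y(0)=\bv 0$, $\bv y(2^j)=\bv a$ and $\int\bv y=\bv z$ such that, for all $\bv w$,
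\begin{equation}\label{eq:inv}
\int_0^{2^j}\!\langle\bv f+t\bv g-\A\bv y-\gamma_j\dy,\ \bv w-\dy\rangle\,dt\le\frac{M_j}2\|\bv w\|^2 .
\end{equation}

For $j=0$, take $\bv y=t\bv a$. The left side is $\langle\bv p,\bv w-\bv a\rangle$ with $\bv p=(\bv I-\A)\bv a/2$. We have $\langle\bv p,\bv w\rangle\le\|\bv w\|^2/8+2\|\bv p\|^2$, and $2\|\bv p\|^2\le\langle\bv p,\bv a\rangle$ because $\bv 0\preceq\A\preceq\bv I$. So \eqref{eq:inv} holds.

For the step to $j+1$, write $h=2^j$, $\eta=\eta_j$ and $M'=M_j+h^2\eta$. Let $\bv y_1,\bv y_2$ be the paths of the two subcalls, and let $\bphi_1,\bphi_2$ be the first arguments of their inner products in \eqref{eq:inv}. For $0\le t\le h$, set
\[
\bv y(t)=\bv y_1(t),\qquad\bv y(h+t)=\bv a_1+t\bv v+\bv y_2(t).
\]
This path has the returned endpoint and integral. Let $\bphi=\bv f+t\bv g-\A\bv y-\gamma_j\dy$ on $[0,2h]$, and define the defects
\begin{gather*}
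\bv e(t)=\bphi(t)-\bphi_1(t),\quad\bv e(h+t)=\bphi(h+t)-\bphi_2(t),\\
\textstyle\bxi=M'\bv v-\int_0^h\bphi_1 .
\end{gather*}
Fix $\bv w$, and put $U=\|\bv v\|$, $V=\|\bv w-\bv v\|$ and
\[
D^2=\frac1h\int_0^{2h}\|\dy\|^2,\qquad W^2=\frac1h\int_0^{2h}\|\bv w-\dy\|^2 .
\]

Apply \eqref{eq:inv} to the first subcall at $\bv v$ and to the second at $\bv w-\bv v$. This gives
\begin{align*}
&\int_0^{2h}\langle\bphi-\bv e,\bv w-\dy\rangle
\le\frac{M_j}2(U^2+V^2)+\langle M'\bv v-\bxi,\bv w-\bv v\rangle\\
&\qquad=\frac{M'}2\|\bv w\|^2-\frac{h^2\eta}2(U^2+V^2)-\langle\bxi,\bv w-\bv v\rangle .
\end{align*}
Replacing $\gamma_j$ by $\gamma_{j+1}=\gamma_j-2h\eta$ adds
\[
2h\eta\int_0^{2h}\langle\dy,\bv w-\dy\rangle=h^2\eta\,(2\|\bv w\|^2-D^2-W^2).
\]
Since $M'+4h^2\eta=M_{j+1}$, the left side $R$ of \eqref{eq:inv} at level $j+1$ satisfies
\begin{align}
R\le{}&\frac{M_{j+1}}2\|\bv w\|^2-h^2\eta\Big(D^2+W^2+\frac{U^2+V^2}2\Big)\notag\\
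&+\|\bxi\|V+\int_0^{2h}\|\bv e\|\,\|\bv w-\dy\| .\label{eq:slack}
\end{align}

Next, we bound the defects. Cauchy--Schwarz gives $\|\bv a_1\|\le hD$ and $\|\bv z_1\|\le h^2D$. Thus, $\|\bxi\|=\|[\A\bv z_1]-\A\bv z_1\|\le h^2\eta D$. Also, $\bv e=\bv 0$ on the first half, while
\[
\bv e(h+t)=[\A\bv a_1]-\A\bv a_1+t([\A\bv v]-\A\bv v)
\]
has norm at most $h\eta(D+U)$. The last line of \eqref{eq:slack} is therefore at most $h^2\eta(DV+DW+UW)$, which the negative term absorbs. This completes the induction.

Finally, use \eqref{eq:inv} with $j=J$, $\gamma_J=0$ and $(\bv f,\bv g)=(\bv b,\bv 0)$. Taking $\bv p=2^J\bv b-\A\bv z$ and $\bv w=\bv p/M_J$ yields
\[
\frac{\|\bv p\|^2}{2M_J}\le\langle\bv b,\bv a\rangle-\frac12\|\bv a\|_\A^2\le\frac12\|\bv x\|_\A^2 .
\]
This is the first claim. The second follows from $\|\A^{-1}\bv r\|_\A^2\le\kappa\|\bv r\|^2$.

\section{Proof of \textit{Theorem} \ref{thm:up}}\label{app:up}
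If $L_*<32$, output $\bv 0$. Otherwise, choose $L=2^P$ with $L_*/64<L\le L_*/32$, and run $S_P$. It makes $L$ passes and $L-1$ products in \eqref{eq:casc}. Reserve the entries $1,\dots,L-1$ for the latter. They exist because $L_*\le K+1$.

Let $k_i=6L2^i$, and let $J$ be the least $i\ge0$ with $k_i>K$. For $i=0,\dots,J-1$ in turn, give the next $3L2^i$ entries to level $j=J-1-i$. Their indices are at most $k_i\le K$, so we may take $\eta_j=\epsilon_{k_i}$. By \eqref{eq:E},
\[
\cE\ge\sum_{i=0}^J\epsilon_{k_i}\big(k_i^{-2}-k_{i+1}^{-2}\big)=\frac1{48L^2}\sum_{i=0}^J4^{-i}\epsilon_{k_i}.
\]
Since $\epsilon_{k_J}=1$, we obtain
\[
4^{-J}M_J\le\frac54\sum_{i=0}^J4^{-i}\epsilon_{k_i}\le60L^2\cE .
\]
Let $\rho_p$ be the worst relative $\A$-norm error of $S_p$. By \textit{Lemma}~\ref{lem:pass}, $\rho_0\le\sqrt{60}\,L/L_1\le1/4$.

If the product in \eqref{eq:casc} has accuracy $\eta$, its error $\bxi$ satisfies $\|\A^{-1}\bxi\|_\A\le\kappa\eta(1+\rho_p)\|\bv x\|_\A$. The second call of $S_p$ approximates $\bv x-\bv x'-\A^{-1}\bxi$. Hence,
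\begin{equation}\label{eq:rho}
\rho_{p+1}\le\rho_p^2+(1+\rho_p)^2\kappa\eta .
\end{equation}
There are $L/2^{p+1}$ calls of $S_{p+1}$. Give them the entries $L/2^{p+1},\dots,L/2^p-1$. The bound $L_2\ge32L$, used at $k=L/2^p$, gives
\[
1/(\kappa\eta)\ge2^{32\cdot2^p}-2\ge2^{2^{p+1}+3}.
\]
Induction in \eqref{eq:rho} now yields $\rho_p\le2^{-2^p-1}$. Thus, $\Lambda\ge L>L_*/64$.

\section{Proof of \textit{Theorem} \ref{thm:fp}}\label{app:fp}
Take $\eta_j=8^{-j}/2$, so that $M_j\le6$ and $\gamma_j\le2$. Let $J$ be least with $6\kappa4^{-J}\le1/64$. Run $\Step_{j+1}$ in a format whose unit roundoff and product accuracy are at most $u=c\eta_j$, where $c$ is a small absolute constant. A complex inner product of length $q$ has componentwise error $O(q)$ times the unit roundoff \cite[Ch.~3]{higham}, and $\||\A|\|\le\sqrt q$. So $3j+O(\log(2q))$ bits suffice. Run $\Step_0$ in the format of $\Step_1$, and round all arguments to the format of the called routine.

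We show by induction that, for $j\ge1$, the claim of Appendix~\ref{app:pass} holds for the rounded arguments and the computed outputs. For $\Step_0$, halving is exact, so the claim holds after $\bv f$ is perturbed by $O(c\eta_0)(\|\bv f\|+\|\bv g\|)$.

Consider $\Step_{j+1}$ in the notation of Appendix~\ref{app:pass}. Each subcall satisfies \eqref{eq:inv} for a slightly perturbed affine force $\bv F_i$. We define $\bphi_i$ with this force, and \eqref{eq:slack} holds unchanged. Let
\[
\Phi=\max_{0\le t\le2h}\|\bv f+t\bv g\|,\qquad\Sigma=D+W+U+V .
\]
Then $\|\bv f\|,h\|\bv g\|\le\Phi$. The paths $\bv y,\bv y_1,\bv y_2$ have length $O(h\Sigma)$. Each line of \textit{Algorithm}~\ref{alg} is a linear combination of at most four vectors, and a subcall has unit roundoff at most $8u$. Therefore,
\begin{equation}\label{eq:def}
\max\|\bv e\|\lesssim u(\Phi+h\Sigma),\qquad\|\bxi\|\lesssim uh(\Phi+h\Sigma).
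\end{equation}

Next, we show that $\Phi\lesssim h\Sigma$. Let $\bv p_i=\int_0^h\bphi_i$. Use \eqref{eq:inv} at $\bv p_i/M_j$, and drop the nonnegative terms $\frac12\|\bv a_i\|_\A^2$ and $\gamma_j\int\|\dy_i\|^2$:
\[
\|\bv p_i\|^2\le2M_j\int_0^h\langle\bv F_i,\dy_i\rangle\lesssim(\Phi+h\Sigma)\,h\Sigma .
\]
The integral of $\bv f+t\bv g$ over the $i$th half equals $\bv p_i+\int(\A\bv y+\gamma_j\dy+\bv e)$. As this force is affine, $h\Phi$ is at most twice the larger norm of the two integrals. Since $h\ge1$,
\[
\Phi\lesssim\sqrt{\Phi h\Sigma}+h\Sigma+u\Phi .
\]
For small $c$, this gives $\Phi\lesssim h\Sigma$. By \eqref{eq:def}, the last line of \eqref{eq:slack} is $O(uh^2\Sigma^2)$.

It remains to round the outputs. They differ from $\bv y(2h)$ and $\int\bv y$ by $O(uh\Sigma)$ and $O(uh^2\Sigma)$. Add to $\bv y$ the unique quadratic $\bv d$ with $\bv d(0)=\bv 0$ that removes both differences. It does not depend on $\bv w$, and it satisfies $\|\bv d\|\lesssim uh\Sigma$ and $\|\dot{\bv d}\|\lesssim u\Sigma$. The value of $R$ changes by
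\[
-\int\langle\bphi+2h\eta\dy,\dot{\bv d}\rangle
-\int\langle\A\bv d+\gamma_{j+1}\dot{\bv d},\ \bv w-\dy-\dot{\bv d}\rangle .
\]
This is again $O(uh^2\Sigma^2)$, because $\int\|\bphi\|\lesssim h^2\Sigma$. The negative term in \eqref{eq:slack} has size at least $\eta h^2\Sigma^2/8$. For small $c$, it absorbs all errors, which completes the induction.

A pass thus has relative error at most $1/8$ for its rounded input. Rounding that input changes the solution by a relative amount at most $c\eta_{J-1}\sqrt\kappa\le1/16$. So $\rho_0\le1/4$. The significand lengths in one pass sum to
\[
\sum_{j<J}2^{J-j}\,O(j+\log(2q))=O(\sqrt\kappa\log(2q)).
\]

Finally, run the operations of $S_{p+1}$ itself, including the rounding of its input, with accuracy $u=c\mu2^{-2^{p+1}}$. Each perturbs a right-hand side or a solution by $O(u\sqrt\kappa\|\bv x\|_\A)$ in norm. So \eqref{eq:rho} becomes $\rho_{p+1}\le\rho_p^2+O(\kappa u)$, and $\rho_p\le2^{-2^p-1}$ for small $c$. Stop at $P=\lceil\log_2L\rceil$. There are $2^P\le2L$ passes, and the cascade adds lengths summing to
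\[
\sum_{p<P}2^{P-p}\,O(2^p+\log(q\kappa))=O(L\log L+L\log(q\kappa)).
\]

\section{Proof of \textit{Lemma} \ref{lem:poin}}\label{app:poin}
Assume $g_0\ne g_T$. For $0<s<1$ and $0\le t\le T$, let $m_t(s)=\int_{\max(s,\theta_t)}^1\omega$. Then $0<m_t(s)\le m_t$, and the $s$-cuts all have the largest value $\int_s^1\omega$. For $\alpha<\beta$, define
\begin{gather*}
d_s(\alpha,\beta)=\sum_{t=\alpha+1}^\beta\frac{m_{t-1}(s)+m_t(s)}2,\\
H_s(\alpha,\beta)=\frac{(g_\alpha-g_\beta)^2}{d_s(\alpha,\beta)},
\end{gather*}
and let $H_s(\alpha,\alpha)=0$. By Cauchy--Schwarz, $H_s$ is subadditive when an interval is split. For a cell $I=[\alpha,\beta]$, put
\[
F_I(s)=\max_{\tau\in I}\{H_s(\alpha,\tau)+H_s(\tau,\beta)\},\quad F=\sum_{I\in\mathcal C_s}F_I .
\]
As $s$ grows, distances shrink and cells split. A maximizing $\tau$ divides at most one of the new cells, so subadditivity shows that $F$ is nondecreasing. Also, $d_s(0,T)=\sum_{t<T}m_t(s)\le\cE$ by \eqref{eq:mass}. Hence,
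\begin{equation}\label{eq:F0}
F(s)\ge(g_0-g_T)^2/\cE .
\end{equation}

Except at finitely many $s$, the cells and $\omega$ are locally constant and each $F_I$ is differentiable. Fix such an $s$ and a cell with $\Delta=|g_\alpha-g_\beta|>0$. Cells with $\Delta=0$ have $F_I=0$, since $g$ is monotone.

First, we bound $F_I'$. Let $\Delta_i$ and $d_i$ be the absolute increments and lengths of the one or two nontrivial pieces for a maximizing $\tau$. Each piece ends at a cut, so $d_i'\le-\omega/2$. Monotonicity gives $\sum_i\Delta_i^2\le\Delta^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Fp}
F_I'\ge\frac\omega2\sum_i\frac{\Delta_i^2}{d_i^2}\ge\frac{\omega F_I^2}{2\Delta^2}.
\end{equation}

Then, we bound the variance. Put $r=\Delta^2/(16F_I)$, so that $r<d_s(\alpha,\beta)$. Let $\tau$ now be the last node of $I$ with $d_s(\alpha,\tau)\le r$, where $d_s(\alpha,\alpha)=0$. On $[\alpha,\tau]$, we have $|g_t-g_\alpha|\le\sqrt{F_Ir}=\Delta/4$. Because $m_{\tau+1}(s)\le m_\alpha(s)$,
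\[
\textstyle\sum_{t=\alpha}^\tau m_t\ge d_s(\alpha,\tau+1)>r .
\]
The same holds at $\beta$. So $I$ contains two groups of weight at least $r$ whose ranges of values are at least $\Delta/2$ apart. Hence,
\begin{equation}\label{eq:V}
\Var_I(g)\ge\frac{r\Delta^2}8=\frac{\Delta^4}{128F_I}.
\end{equation}

Together, \eqref{eq:Fp} and \eqref{eq:V} give $\omega^{2/3}F_I\le8\Var_I(g)^{1/3}(F_I')^{2/3}$. Sum over the cells with H\"older's inequality and divide by $F$:
\[
\omega^{2/3}\le8\Big(\sum_{I\in\mathcal C_s}\Var_I(g)\Big)^{1/3}\big(F'F^{-3/2}\big)^{2/3}.
\]
The left side integrates to $\cE$. Since $F$ is nondecreasing, \eqref{eq:F0} gives $\int_0^1F'F^{-3/2}\le2\sqrt\cE/|g_0-g_T|$. H\"older's inequality in $s$ now yields $\cE^3\le2048\,\mathcal Q(g)\,\cE/(g_0-g_T)^2$, as claimed.

\section{Proof of \textit{Theorem} \ref{thm:low}}\label{app:low}
\subsection{The Bound by $L_1$}
Let $\bv b=\bv q_0$ be a unit vector. When the detector submits its $t$th vector $\bv v_t$ with accuracy $\theta_t$, choose a unit vector $\bv q_t$ orthogonal to $\bv q_0,\dots,\bv q_{t-1}$ and $\bv v_1,\dots,\bv v_t$. After the output, choose orthonormal $\bv q_T$ and $\bv q_*$ orthogonal to all these vectors and to $\hat{\bv x}$. This is possible since $N\ge2K+4$. With $\bv Q=[\bv q_0,\dots,\bv q_T]$ and $\bv B$ from Section~\ref{sec:hard}, set
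\begin{equation}\label{eq:A}
\A=\mu\bv I+\bv Q\bv B\bv Q^{\mathsf H}+(1-\mu)\bv q_*\bv q_*^{\mathsf H}.
\end{equation}
Its extreme eigenvalues are $\mu$ and $1$, because $\bv B$ is singular and $\|\bv B\|\le1/2$.

The $t$th product is answered by
\[
\mu\bv v_t+\frac14\int_{\theta_t}^1\bv Q\bv B_s\bv Q^{\mathsf H}\bv v_t\,ds .
\]
This answer is determined at time $t$. Indeed, $\bv Q^{\mathsf H}\bv v_t$ is supported on $[0,t-1]$. For $s>\theta_t$, the node $t$ is a cut, so only cells inside $[0,t]$ contribute, and these depend only on $\theta_1,\dots,\theta_t$. The omitted part of $\A\bv v_t$ has norm at most $\theta_t\|\bv v_t\|/2$, so the answer is admissible.

Write $\bv x=\sum_t\sqrt{m_t}\,\varphi_t\bv q_t$. The equation $\A\bv x=\bv b$ reads
\begin{equation}\label{eq:sys}
\mu\varphi_t+\frac14\int_0^1\sum_{I\in\mathcal C_s,\,I\ni t}(\varphi_t-\bar\varphi_I)\,ds=\frac{1_{\{t=0\}}}{\sqrt{m_0}}.
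\end{equation}

First, we show that $\varphi$ is positive and nonincreasing. Define the stochastic matrix $P_s$ by
\[
(P_s\psi)_t=\psi_t-\frac12\sum_{I\in\mathcal C_s,\,I\ni t}(\psi_t-\bar\psi_I).
\]
On a cell $I$, the sequence $2P_s\psi-\bar\psi_I$ equals $\psi$, except that a shared endpoint takes the mean of the neighboring cell. Hence, $P_s$ preserves nonincreasing sequences, and so does $\bar P=\int_0^1P_s\,ds$. The left side of \eqref{eq:sys} is $(\mu+\frac12)\varphi-\frac12\bar P\varphi$. Its Neumann series shows that $\varphi$ is nonincreasing. It is also positive, because consecutive nodes share a cell.

Next, we test \eqref{eq:sys} against $1/\varphi$, following Moser's logarithmic estimate \cite{moser}. Let $g=\ln\varphi$ and $m_I=\sum_{t\in I}m_t$. Since $2\cosh a-2\ge a^2$,
\begin{align*}
\sum_{t\in I}m_t\Big(\frac{\bar\varphi_I}{\varphi_t}-1\Big)
&=\sum_{t<t'\text{ in }I}\frac{m_tm_{t'}}{m_I}\big(2\cosh(g_t-g_{t'})-2\big)\\
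&\ge\Var_I(g).
\end{align*}
Multiply \eqref{eq:sys} by $m_t/\varphi_t$ and sum. With \eqref{eq:mass}, this gives $\mathcal Q(g)\le4\mu\sum_tm_t\le8\mu\cE$. By \textit{Lemma}~\ref{lem:poin},
\[
\ln(\varphi_0/\varphi_T)\le128\sqrt{\mu/\cE}=128L_1 .
\]

Finally, multiplying \eqref{eq:sys} by $m_t$ and summing gives $\sqrt{m_0}=\mu\sum_tm_t\varphi_t$. Thus, $\|\bv x\|_\A^2=\sqrt{m_0}\,\varphi_0\le2\mu\cE\varphi_0^2$. Since $\hat{\bv x}\perp\bv q_T$, we also have $\|\bv x-\hat{\bv x}\|_\A^2\ge\mu\cE\varphi_T^2$. The relative error is at least $e^{-128L_1}/\sqrt2$, so $\Lambda\le185L_1+1/2$.

\subsection{The Bound by $L_2$}
This part is the classical chain argument \cite{nem,as} at a single level. Fix $k\le K+1$ with $s=\epsilon_k>0$. In \eqref{eq:A}, let $\bv B$ be $s/8$ times the Laplacian of the path on $0,\dots,k$, so that $\|\bv B\|\le s/2$.

Answer each product whose entry is at least $s$ by $\mu\bv v$. At most $k-1$ other products occur. At the $t$th of these, choose $\bv q_t$ orthogonal to all earlier $\bv q_i$ and all queries so far, and answer exactly. Choose the remaining $\bv q_i$ and $\bv q_*$ at the end, orthogonal also to $\hat{\bv x}$. In particular, $\hat{\bv x}\perp\bv q_k$.

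Write $\bv x=\sum_t\varphi_t\bv q_t$. As $\mu\bv I+\bv B$ is an irreducible nonsingular M-matrix, $\varphi>0$. Summing the rows after $t$ gives $\frac s8(\varphi_t-\varphi_{t+1})=\mu\sum_{t'>t}\varphi_{t'}$, so $\varphi$ decreases. Summing all rows gives $\mu\sum_t\varphi_t=1$, so $\|\bv x\|_\A^2=\varphi_0\le\mu(k+1)\varphi_0^2$. Row $t\ge1$ gives $\varphi_t\ge\varphi_{t-1}/(2+8\mu/s)$. Since $\|\bv x-\hat{\bv x}\|_\A^2\ge\mu\varphi_k^2$, the relative error is at least
\[
(k+1)^{-1/2}(2+8\mu/s)^{-k}\ge(2+\mu/s)^{-4k}.
\]
Hence, $\Lambda\le4L_2$. The two bounds together prove the theorem.

\end{document}
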